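# Deterministic Shortcut-Free Labeling Rules Need Cubically Many Augmentations for Polymatroidal Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lawler and Martel proved that lexicographically minimal shortest augmenting paths yield a maximal flow in a polymatroidal network with $m$ arcs after at most $m^3$ augmentations. We show that the exponent cannot be lowered by any deterministic rule that selects shortcut-free paths, shortest or not, knowing only the present and past flows and their saturated sets. For each such rule we construct a two-node network on which it makes at least $m^3/72-O(m^2)$ augmentations, along paths of total length $\Omega(m^4)$. The capacity functions are coverage functions whose integer weights have polynomially many bits. For the lexicographic rule itself we also give an explicit network, with capacities $O(m^3)$, that forces $\Omega(m^3)$ augmentations under every indexing of the arcs.

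**Keywords:** polymatroid, flow network, polymatroid intersection, augmenting path, lower bound, adversary.

## 1. Introduction

In a classical network with $m$ arcs, shortest augmenting paths reach a maximal flow in $O(m^2)$ augmentations [2]. When capacities are imposed on sets of arcs, the bound of Lawler and Martel [6] is $m^3$. The extra factor arises because the bottleneck of a path is a pair of arcs. It is natural to ask whether a better analysis, or a better choice of paths, would remove it.

We prove that it cannot be removed by any deterministic rule that uses shortcut-free paths and learns about the capacities only by seeing which sets its flows saturate. These are the paths for which the capacity formula and the integrality theorem of [6] are proved, and this is the information on which the labeling procedure of [6] operates. The rule may use long paths, remember its whole history, compute without limit, and augment by less than the capacity of a path. The bad network depends on the rule and has exponentially large capacities. It has only two nodes, so the result applies to polymatroid intersection.

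The proof is an adversary argument. The rule is offered $k^2$ pairs of arcs, and each pair that it tries turns out to have small capacity. When few untried pairs remain, the adversary lets a large amount of flow pass along one path. This leaves $(k-3)^2$ pairs whose capacities are undetermined, and the process repeats.

Section 2 defines the class of rules. Sections 3 through 5 develop the adversary's tools, Sections 6 through 8 give its strategy, and Section 9 counts the augmentations. Section 10 contains the explicit network for the lexicographic rule. Earlier work is discussed in Section 11.

## 2. Some Preliminaries on Two-Node Networks

Let $E$ be a set of $m$ arcs, all directed from $s$ to $t$. Let $\alpha$ and $\beta$ be the capacity functions at $s$ and $t$. Both are monotone, submodular and zero on the empty set, and $\gamma$ will stand for either one. A flow $f\ge0$ is *feasible* if the *slack* $\gamma(X)-f(X)$ is nonnegative for both functions and all $X\subseteq E$. A set of slack zero is *$\gamma$-saturated*. We write $\|\cdot\|$ for the $\ell_1$ norm.

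By submodularity, union or intersection with a saturated set does not increase slack [6, Lemma 2.1]. In particular, an arc $e$ that lies in a $\beta$-saturated set lies in a unique minimal one, denoted $H(e)$.

We use two kinds of ordered pairs of distinct elements.

- An *$\alpha$-pair* $(x,y)$ has *giver* $x\in E\cup\{s\}$ and *taker* $y\in E$.
- A *$\beta$-pair* $(x,y)$ has *taker* $x\in E$ and *giver* $y\in E\cup\{t\}$.

A set $X\subseteq E$ *separates* a pair if it contains the taker but not the giver. A $\gamma$-pair is *admissible* if no $\gamma$-saturated set separates it and its giver, if an arc, carries positive flow.

In these terms, an *augmenting path* in the sense of [6] is a sequence of distinct elements
$$P=(e_0=s,\ e_1,\dots,e_r,\ e_{r+1}=t),\qquad r\text{ odd},$$
whose consecutive pairs are alternately admissible $\alpha$-pairs and admissible $\beta$-pairs. Arcs of odd index are *forward* and the other arcs are *backward*. Let $z_P$ be $1$ on forward arcs, $-1$ on backward arcs and $0$ elsewhere. The *capacity* $\delta(P)$ is the largest $\delta$ for which $f+\delta z_P$ is feasible.

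A *shortcut* is an admissible pair $(e_i,e_j)$, of the same kind as $(e_i,e_{i+1})$, with $j-i$ odd and at least $3$.

These notions are invariant under *reversal*, which interchanges $s$ with $t$ and $\alpha$ with $\beta$, and reverses all pairs and paths.

A *labeling rule* is a deterministic procedure of the following form. It is given $E$ and starts from the zero flow. Before each augmentation it is shown the current flow and the complete lists of $\alpha$-saturated and $\beta$-saturated sets, and it remembers all it has been shown. If an augmenting path exists, it names a shortcut-free augmenting path $P$ and a *limit* $\lambda\in(0,\infty]$. The flow is then augmented along $P$ by $\min\{\lambda,\delta(P)\}$. The algorithm of [6] is a labeling rule with $\lambda=\infty$.

The next lemma is contained in [6, Theorem 9.1]. We include the short proof.

**Lemma 2.1.** *If $P$ is shortcut-free and $X$ separates a consecutive $\gamma$-pair of $P$, then $\delta(P)\le\gamma(X)-f(X)$.*

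*Proof:* By reversal, we may assume that the pair is a $\beta$-pair $(e_i,e_{i+1})$. For odd $j<r$, the set $H(e_j)$ exists, since otherwise $(e_j,t)$ would be a shortcut. It contains $e_{j+1}$ and no later backward arc.

Let $Z$ be the union of the sets $H(e_j)$ for odd $j<i$. Put $X'=(X\cap H(e_i))\cup Z$ if $i<r$, and $X'=X\cup Z$ if $i=r$. The slack of $X'$ is at most that of $X$. Moreover, $X'$ contains $e_1,\dots,e_i$ and no later backward arc, so $z_P(X')\ge1$. □

## 3. Coverage Functions, Open Pairs and Barriers

We specify $\gamma$ by a list of *$\gamma$-items*. An item has a positive weight and a set of *members*, which are arcs. The value $\gamma(X)$ is the total weight of the $\gamma$-items having a member in $X$. Such a *coverage function* is a polymatroid rank function.

An *assignment* gives each item a *holder*. An $\alpha$-item is held by one of its members or by $s$, and a $\beta$-item by one of its members or by $t$. We require that each arc $e$ hold the same total weight $\varphi(e)$ of each kind, and we use $\varphi$ to name the assignment as well. Then
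$$\gamma(X)-\varphi(X)=\text{weight of the $\gamma$-items with a member in $X$ and holder outside $X$}.\tag{3.1}$$
In particular, $\varphi$ is a feasible flow.

The adversary records a sequence of assignments, the last of which is *current*. It may *split* an item by dividing its weight between two pieces. The pieces inherit the members of the item and its holder in every recorded assignment.

Each item is marked *large* or *small*. The adversary maintains a *tolerance* $\varepsilon$ such that
$$\text{the small items weigh at most $\varepsilon$ in total, and each large item weighs more than $2\varepsilon$.}\tag{3.2}$$

A $\gamma$-pair is *open* if its taker is a member of a large $\gamma$-item held by its giver. Such an item is a *witness* for the pair. A pair $(x,y)$ *leaves* a set $Y$ if $x\in Y$ and $y\notin Y$. A *$\gamma$-barrier* is a set $Y$, with $s\in Y\subseteq E\cup\{s\}$, that no open $\gamma$-pair leaves. A path *crosses* this barrier if one of its consecutive $\gamma$-pairs leaves $Y$. These terms refer to the current assignment unless another is named.

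**Lemma 3.1.** *Let the feasible flow $f$ be within distance $\varepsilon$ of a convex combination of certain assignments.*

(i) *A pair that is open under each of these assignments is admissible for $f$.*

(ii) *If a shortcut-free augmenting path $P$ crosses a set that is a $\gamma$-barrier under each of them, then $\delta(P)\le2\varepsilon$.*

*Proof:* (i) Under each assignment, a separating set has slack more than $2\varepsilon$ by (3.1), and the giver holds more than $2\varepsilon$. Hence the slack under $f$ is positive, and so is the flow in the giver if it is an arc.

(ii) Let $Y$ be the barrier. Put $X=E\cap Y$ if $\gamma=\beta$, and $X=E\setminus Y$ if $\gamma=\alpha$. Only small items contribute to (3.1), so $X$ has slack at most $\varepsilon$ under each assignment, and at most $2\varepsilon$ under $f$. It separates a consecutive $\gamma$-pair of $P$, and Lemma 2.1 applies. □

## 4. Changing the Network

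Fix a labeling rule and an integer $n\ge1$. Put
$$m=6n+3,\qquad N=m^4,\qquad L_j=4m^{9N+j}\quad(0\le j\le n).$$
The adversary runs the rule on a provisional network. It stops, and makes that network final, when its strategy is complete or when the rule has made $N$ augmentations.

After an opening, described in Section 6, there are $2m+2$ items, all large and of weight $L_n$, and $\varepsilon=1$. Rounds $j=n,n-1,\dots,1$ follow. They use two operations.

*Closing.* A pair is *safe* if its taker has not held any of its witnesses in any recorded assignment. To close a collection of safe pairs, consider each item that witnesses at least one of them. Split off a small piece of weight $2\varepsilon$, and delete from the large remainder the takers of those pairs in the collection that it witnesses. The chosen pairs cease to be open, and no other pair changes its status. A round contains three closings, plus at most one for each augmentation.

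*Transfer.* Once in round $j$, the adversary splits at most $2m$ large pieces from large items, and records a new assignment in which these pieces have new holders. Each piece weighs at least $L_{j-1}$, and at most $(m-1)L_{j-1}$ is taken from any one item.

The tolerance is multiplied by $m^3$ after each closing, after each augmentation within a round, and at the end of each round. This happens at most $2N+4n\le3N$ times, so always $\varepsilon\le m^{9N}=L_0/4$.

**Lemma 4.1.** *There are never more than $m^2$ large items, and (3.2) is maintained.*

*Proof:* The number of large items is at most $2m+2+2mn\le m^2$. Let $\sigma$ be the total weight of the small items. A closing raises $\sigma$ from at most $\varepsilon$ to at most $(2m^2+1)\varepsilon$, which is below the new tolerance.

Before the transfer of round $j$, every large item weighs at least $L_j-\sigma$. Indeed, this is true initially, closings preserve it, and the transfer leaves every large item with at least $L_{j-1}-\sigma$. Finally, $L_0-\sigma\ge3\varepsilon$. □

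Every flow $g$ produced by the rule will either be bounded above by the first assignment or be within the tolerance of a convex combination of recorded assignments. In both cases,
$$g(X)\le\max_\varphi\varphi(X)+\varepsilon\qquad(X\subseteq E),\tag{4.1}$$
where $\varphi$ ranges over the recorded assignments.

**Lemma 4.2.** (Closing Lemma) *Suppose all flows so far satisfy (4.1). After a closing, the run of the rule so far, including any path and limit it has just named, is also its run on the new network.*

*Proof:* A closing can only lower $\gamma(X)$. If it does so, then $X$ meets some affected item, and meets it only in deleted members. By safety, no recorded holder of that item is in $X$. The small piece split from the item therefore contributes $2\varepsilon$ to (3.1) under every recorded assignment. By (4.1), the new value of $\gamma(X)$ exceeds $g(X)$ for every flow $g$ so far.

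Thus all these flows remain feasible and have the same saturated sets as before. An augmentation that reached its limit can still do so. Any other ended at a flow with a backward arc of flow zero or a saturated set $X$ having $z_P(X)>0$, and that obstruction remains. Since the rule is deterministic, its run is unchanged. □

## 5. Frames

A *frame* is an ordering
$$s=d_0\prec d_1\prec\dots\prec d_h\prec R\prec c_l\prec\dots\prec c_1\prec c_0=t,\qquad h+l\text{ odd},$$
where $R$ is the nonempty set of all arcs other than the $d_i$ and $c_i$. The arcs of $R$ are tied with one another. Write $p=d_h$, $q=c_l$ and $D=\{d_0,\dots,d_h\}$.

The *links* of the frame are the pairs $(d_{i-1},d_i)$ and $(c_i,c_{i-1})$. The former is an $\alpha$-pair for odd $i$ and a $\beta$-pair for even $i$. The latter is a $\beta$-pair for odd $i$ and an $\alpha$-pair for even $i$.

A pair $(x,y)$ is *rising* if $x\prec y$. The frame is *sound* if the following hold.

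(5.1) Every change of holder of a $\gamma$-item has been from the giver to the taker of a rising $\gamma$-pair.

(5.2) Every link is open.

(5.3) Every other open rising pair $(x,y)$ satisfies $p\preceq x\prec y\preceq q$. It is an $\alpha$-pair if $h$ is even and a $\beta$-pair if $h$ is odd.

Soundness is invariant under reversal. By (5.1), the successive holders of an $\alpha$-item strictly ascend, and those of a $\beta$-item strictly descend. Hence **every pair $(x,y)$ with $x\preceq y$ is safe**. These are the only pairs we shall close.

**Lemma 5.1.** *In a sound frame, $\{d_0,\dots,d_i\}$ is a barrier of the same kind as the link $(d_{i-1},d_i)$, for $1\le i\le h$. Likewise, the complement of $\{c_0,\dots,c_i\}$ in $E\cup\{s,t\}$ is a barrier of the same kind as $(c_i,c_{i-1})$, for $1\le i\le l$. An augmenting path that crosses none of these barriers begins with $d_0,\dots,d_h$ and ends with $c_l,\dots,c_0$.*

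*Proof:* An open pair leaving $\{d_0,\dots,d_i\}$ is rising. If $i<h$ it is the next link, and if $i=h$ it is one of the pairs allowed by (5.3). In both cases its kind differs from that of $(d_{i-1},d_i)$.

Suppose a path begins with $d_0,\dots,d_{i-1}$ and does not cross this barrier. Its next element lies in $\{d_0,\dots,d_i\}$, and so is $d_i$. The assertions about the other end follow by reversal. □

We call these the *outer barriers* of the frame.

## 6. Positions and the Opening

A *position of order $k$* consists of a sound frame with $h$ even and a partition of $R$ into $\{a\},\{b\},U,V$, with $|U|=|V|=k$. Writing
$$S=U\cup\{b\},\qquad T=V\cup\{a\},$$
we require the following.

(6.1) $D\cup S$ is an $\alpha$-barrier. Each element of $S\cup\{p\}$ holds a large $\alpha$-item whose members include $S$. Each element of $T$ holds a large $\alpha$-item whose members include $R\cup\{q\}$.

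(6.2) All $\beta$-pairs in $U\times V$ and in $\{a\}\times(U\cup V)$ are open. The arc $b$ holds a large $\beta$-item whose members include $R$.

(6.3) The current flow $f$ and the current assignment $\varphi$ satisfy $\|f-\varphi\|\le\varepsilon$.

In the next three lemmas it is understood that the adversary stops early if the rule reaches $N$ augmentations.

**Lemma 6.1.** *From the zero flow, the adversary can reach a position of order $3n$.*

*Proof:* Put $\Lambda=L_n$, and call an arc *finished* when its flow is $\Lambda$. Number the arcs $e_1,\dots,e_m$ in the order in which they finish.

While unfinished arcs remain, the adversary reports that no nonempty set is $\alpha$-saturated, and that the nonempty $\beta$-saturated sets are the sets $\{e_1,\dots,e_i\}$ of finished arcs. Every $\alpha$-pair $(s,e)$ is then admissible. The shortcut-free paths are therefore exactly the paths $(s,e,t)$ with $e$ unfinished. The adversary gives such a path capacity $\Lambda-f(e)$.

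We show that these answers are correct for the following network, however the numbering is completed. Put
$$b=e_1,\quad V=\{e_2,\dots,e_{3n+1}\},\quad U=\{e_{3n+2},\dots,e_{6n+1}\},\quad a=e_{m-1},\quad q=e_m.$$
Take one large item of weight $\Lambda$ for each holder in the table.

| Kind | Holder | Members |
|---|---|---|
| $\alpha$ | each element of $S\cup\{s\}$ | $S$ |
| $\alpha$ | each element of $T\cup\{q\}$ | $E$ |
| $\beta$ | $e_i$, for $1\le i\le m$ | $\{e_i,\dots,e_m\}$ |
| $\beta$ | $t$ | $\{q\}$ |

This assignment has $\varphi(e)=\Lambda$ for all $e$, so every flow of the opening is feasible.

For nonempty $X$, we have $\alpha(X)=\Lambda(|T|+1)$ if $X\subseteq T\cup\{q\}$, and $\alpha(X)=\Lambda(m+1)$ otherwise. Thus no nonempty set is $\alpha$-saturated until $q$ finishes, and then $T\cup\{q\}$ is. Also $\beta(X)=\Lambda\max\{i:e_i\in X\}$ if $q\notin X$, and $\beta(X)=\Lambda(m+1)$ otherwise. This gives exactly the reported $\beta$-saturated sets. Each arc lies in a saturated set as soon as it finishes, so the path capacities are also correct.

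When all arcs are finished, $f=\varphi$. Take the frame with $h=0$, $l=1$ and $c_1=q$. No item has changed holder, and the only open rising $\beta$-pair is the link $(q,t)$, so the frame is sound. Conditions (6.1) and (6.2) can be read from the table. □

## 7. The Search Stage

Round $j$ starts from a position of order $k=3j$. The adversary first closes all $\beta$-pairs $(x,y)$ within $R$ for which $x\ne a$, $y\ne b$ and $(x,y)\notin U\times V$.

Let $K$ denote the set of open $\beta$-pairs in $U\times V$. Initially $|K|=k^2$. By (5.3) and the closing just made, the following sets are $\beta$-barriers, and they remain so as $K$ shrinks:
$$D\cup\{b\},\qquad B_u=D\cup\{b,u\}\cup\{v:(u,v)\in K\}\quad(u\in U).$$
For $(u,v)\in K$, put
$$P_{uv}=(d_0,\dots,d_h,\ u,v,\ c_l,\dots,c_0).$$
Its consecutive pairs are open. While (6.3) holds it is therefore an augmenting path, and the rule cannot stop. It has $m-2k$ arcs.

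**Lemma 7.1.** *The adversary can reach a state with $|K|=k+1$, after at least $k^2-k-1$ augmentations along paths of $m-2k$ arcs. It closes only pairs of $K$ in doing so, and it preserves soundness, (6.1) and (6.3).*

*Proof:* We first show that a shortcut-free augmenting path $P$ that crosses no barrier is one of the paths $P_{uv}$.

By Lemma 5.1, $P$ begins with $d_0,\dots,d_h$ and ends with $c_l,\dots,c_0$. The arc after $p$ is in $S$, because $D\cup S$ is an $\alpha$-barrier. It is not $b$, because the next pair would then leave the $\beta$-barrier $D\cup\{b\}$. So it is some $u\in U$. The barrier $B_u$ shows that the next arc is either $b$ or an arc $v$ with $(u,v)\in K$.

If it were $b$, the following arc $x$ would again lie in $S$. But the $\alpha$-pair $(p,x)$ is open by (6.1), and would be a shortcut by Lemma 3.1(i). So it is $v$. The $\alpha$-pair $(v,q)$ is also open, so $q$ follows $v$ immediately. Thus $P=P_{uv}$.

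The adversary now plays as follows while $|K|>k+1$. If the named path crosses a barrier, it does nothing. Otherwise the path is some $P_{uv}$, and it closes $(u,v)$ before the augmentation is made. The path then crosses $B_u$.

In either case the augmentation is by at most $2\varepsilon$, by Lemma 3.1(ii). The new flow is within $(2m+1)\varepsilon$ of $\varphi$, so (6.3) holds with the new tolerance. Each of the $k^2-k-1$ pairs removed from $K$ accounts for its own augmentation along a path $P_{uv}$. □

## 8. The Renewal Lemma

A bipartite graph without two disjoint edges has all its edges at one vertex. Since $|K|=k+1$, there are disjoint pairs $(u_1,v_1),(u_2,v_2)\in K$. Choose $a'\in U\setminus\{u_1,u_2\}$ and $b'\in V\setminus\{v_1,v_2\}$, and put
$$U'=U\setminus\{u_1,u_2,a'\},\qquad V'=V\setminus\{v_1,v_2,b'\},$$
$$S'=U'\cup\{b'\},\qquad T'=V'\cup\{a'\},\qquad R'=S'\cup T'.$$
Let $W=L_{j-1}$ and $\Delta=|R'|W$. The adversary takes three steps.

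*Step 1. (Extend the frame)* Refine the order between $p$ and $q$ to
$$p\prec u_1\prec v_1\prec a\prec R'\prec b\prec u_2\prec v_2\prec q.$$
Refinement preserves (5.1). The new $\alpha$-links $(p,u_1)$, $(v_1,a)$, $(b,u_2)$, $(v_2,q)$ are open by (6.1), and the two new $\beta$-links belong to $K$.

Close every open rising pair that is neither a link nor a $\beta$-pair $(x,y)$ with $a\preceq x\prec y\preceq b$. The new frame is now sound. Put $D'=D\cup\{u_1,v_1,a\}$.

*Step 2. (Transfer)* For each link, split a piece of weight $\Delta$ from a witness and pass it from the giver to the taker. For each $x\in R'$, do the following as well.

- Split a piece of weight $W$ from the $\beta$-item of $b$ mentioned in (6.2), and pass it to $x$. The members of this item still include $R'\cup\{a\}$.
- Split a piece of weight $W$ from a witness for the $\beta$-pair $(a,x)$ that $x$ held before this step, and pass it to $a$.

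All these pieces are large, and the bounds on a transfer in Section 4 are met. Let
$$Q=(d_0,\dots,d_h,\ u_1,v_1,a,b,u_2,v_2,\ c_l,\dots,c_0),\qquad z=z_Q.$$
For each kind of item, the weights held by the arcs change by $\Delta z$. We therefore have a new assignment $\varphi'=\varphi+\Delta z$.

Each piece moves from the giver to the taker of a rising pair, so (5.1) holds. The remainders of the witnesses keep the links open.

To check (5.3), note that a member forming a rising pair with the new holder of a piece also formed an open rising pair with the old holder. After Step 1, a piece moved along a link or passed to $a$ has no such member. A piece passed to $x\in R'$ has only the member $a$ of this sort, and (5.3) allows the $\beta$-pair $(a,x)$. The frame remains sound.

*Step 3. (Form a barrier)* Close all $\beta$-pairs in $(T'\cup\{a\})\times(S'\cup\{b\})$. Then $D'\cup T'$ is a $\beta$-barrier under $\varphi'$.

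**Lemma 8.1.** (Renewal Lemma) *After these steps, the run reaches a state whose reversal is a position of order $k-3$. Before it does so, the rule augments at least once along $Q$.*

*Proof:* The links of the new frame are open under both $\varphi$ and $\varphi'$. Its outer barriers are also barriers under both assignments. For $\varphi$, this was true after Step 1, and splitting items or deleting members opens no pair. So Lemma 3.1 applies to the links and outer barriers as long as
$$\|f-(\varphi+\tau z)\|\le\varepsilon,\qquad0\le\tau\le\Delta.\tag{8.1}$$
Initially (8.1) holds with $\tau=0$.

The adversary lets the rule run while the $\beta$-pair $(a,b)$ is admissible. During this time $Q$ is an augmenting path, so the rule must name some path $P$.

If $P$ crosses an outer barrier, the augmentation is by at most $2\varepsilon$. Then (8.1) holds with the same $\tau$ and the new tolerance.

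Otherwise $P=Q$, by Lemma 5.1 and because $(a,b)$ may not be a shortcut. Let $\theta$ be the amount of the augmentation. The set $X=E\cap(D'\cup T')$ has $z(X)=1$ and $\beta(X)\le\varphi'(X)+\varepsilon$. Feasibility gives
$$\varphi(X)+\tau-\varepsilon+\theta\ \le\ \varphi(X)+\Delta+\varepsilon.$$
Replace $\tau$ by $\min\{\tau+\theta,\Delta\}$. The distance in (8.1) is then at most $(2m+1)\varepsilon$, which is below the new tolerance.

Now suppose $(a,b)$ is inadmissible. The arc $b$ is the giver of a link, so it carries positive flow. Hence some $\beta$-saturated set $X$ contains $a$ but not $b$.

Under $\varphi$, each $x\in R'$ contributes $W$ to the slack (3.1) of $X$. If $x\in X$, the contribution is the weight passed from $b$ to $x$. If $x\notin X$, it is the weight passed from $x$ to $a$. Step 3 does not affect this count, since a closing never deletes a recorded holder.

The slack of $X$ is thus at least $\Delta$ under $\varphi$ and at least $0$ under $\varphi'$. Under $\varphi+\tau z$ it is at least $\Delta-\tau$, and therefore $\Delta-\tau\le\varepsilon$. Since $\Delta>\varepsilon$, the path $Q$ has been used. Also $\|f-\varphi'\|\le(m+1)\varepsilon$. The round ends here, and (6.3) holds with the new tolerance.

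It remains to verify (6.1) and (6.2) for $a',b',U',V'$ after reversal. The reversed frame has $l+3$ arcs before $R'$, which is an even number. Its elements $p$ and $q$ are $b$ and $a$, respectively.

The new $\alpha$-items are the old $\beta$-items. The barrier required by (6.1) is the complement of $D'\cup T'$. The required items are the item of $b$ used in Step 2 and the pieces passed from it. Those held in $T'$ still contain $R'\cup\{a\}$, and those held in $S'\cup\{b\}$ still contain $S'$.

The new $\beta$-items are the old $\alpha$-items, and no $\alpha$-pair within $R'$ was closed in this round. By the old condition (6.1), each arc of $V'\cup\{b'\}$ holds a large item containing $R'$. Each arc of $U'$ holds one containing $S\cap R'$, and hence $a'$. This gives (6.2). □

## 9. Bounding the Number of Augmentations from Below

**Theorem 9.1.** *Let a labeling rule be given, that is, a deterministic rule choosing shortcut-free paths from the history of flows and saturated sets. For every $n\ge1$ there is a two-node network with $m=6n+3$ arcs on which the rule, started from the zero flow, makes at least*
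$$3n^2(n+1)$$
*augmentations, along paths with at least $9n^4/2$ arcs in total. The capacity functions are coverage functions with $O(m^6)$ items, whose weights are integers of $O(m^4\log m)$ bits.*

*Proof:* Play the opening and then rounds $j=n,\dots,1$, reversing the notation after each round. Every flow satisfies (4.1), so by Lemma 4.2 the play is the run of the rule on the final network.

If the adversary stops early, the rule has made $m^4$ augmentations and both bounds hold. Otherwise Lemmas 7.1 and 8.1 show that round $j$ contains at least $9j^2-3j$ augmentations along paths of at least $m-6j$ arcs. We have
$$\sum_{j=1}^n(9j^2-3j)=3n^2(n+1),$$
$$\sum_{j=1}^n(9j^2-3j)(m-6j)=\tfrac92n^4+6n^3+\tfrac92n^2+3n.$$

There are at most $3N$ closings, each creating at most $m^2$ items. All weights are integers no greater than $L_n$. □

**Corollary 9.2.** *For two-node networks with $m$ arcs, the least worst-case number of augmentations of a labeling rule lies between $m^3/72-O(m^2)$ and $m^3$. The least worst-case total length of its paths is $\Theta(m^4)$.*

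*Proof:* For the lower bounds, add at most five arcs that belong to no item. They lie on no augmenting path and give the rule no information. The upper bounds follow from [6, Theorem 11.5], which limits the lexicographic rule to $m^3$ augmentations, since a path has at most $m$ arcs. □

## 10. An Explicit Network for the Lexicographic Rule

The rule of [6] indexes the arcs and breaks ties between shortest paths by comparing indices, starting from the last arc. For this rule neither an adversary nor large numbers are needed.

Here we use the general model of [6], in which each node has one capacity function for its entering arcs and one for its leaving arcs. On an augmenting path, backward arcs carry positive flow. A forward arc that is saturated at its head must be followed by a backward arc in its minimal saturated set there, and symmetrically at its tail.

Given $k\ge1$, take nodes $s=s_0,\dots,s_{3k}$ and $t=t_0,\dots,t_{3k}$, two hubs $h_0,h_1$, and a node $w$. Subscripts of $h$ and $E$ below are read modulo $2$. The arcs are:

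- arcs $(s_{i-1},s_i)$ and $(t_i,t_{i-1})$ of capacity $k^3+1$, for $1\le i\le3k$;
- arcs $(s,h_0)$ and $(w,t)$ of capacity $k^2$;
- *entry arc* $r$, from $s_{3r}$ to $h_r$, and *exit arc* $r$, from $h_{r-1}$ to $t_{3r}$, both of capacity $k^2$, for $1\le r\le k$;
- a set $E_i$ of $k$ arcs from $h_i$ to $w$, each of capacity $k+1$ at its tail, for $i=0,1$.

All capacity functions are additive except the function $\beta_w$ for the arcs entering $w$. This is the coverage function with one item $\{x,y\}$ of weight $1$ for each $x\in E_0$ and $y\in E_1$.

**Theorem 10.1.** *This network has $10k+2$ arcs. Under every indexing of them, the lexicographic shortest path algorithm, started from the zero flow, makes at least $k^3$ augmentations.*

*Proof:* The first $k$ augmentations use the three-arc paths through $h_0$ and $w$. They put $k$ units on each arc of $E_0$ and fill $(s,h_0)$ and $(w,t)$. From then on $E_0\cup E_1$ is saturated at $w$.

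Suppose inductively that the entry and exit arcs numbered below $r$ are full and the others are empty. Suppose also that the arcs $x_1,\dots,x_k$ of $E_r$ are empty and the arcs $y_1,\dots,y_k$ of $E_{r-1}$ carry $k$ units each. Both lists are in increasing order of index.

An augmenting path must first leave the nodes $s_i$ by an entry arc numbered at least $r$. It must last enter the nodes $t_i$ by an exit arc numbered at least $r$. If either number exceeds $r$, the path has at least $6r+5$ arcs. Otherwise it has at least $6r+4$, and a path of that length passes between the hubs by a forward arc $x_i$ and a backward arc $y_j$. Among such paths the algorithm minimizes $j$ and then $i$.

We claim that it uses all $k^2$ pairs in this order, sending one unit each time. Suppose the pairs preceding $(x_i,y_j)$ have been so used. Let the item of each used pair be held by its $x$-arc, and every other item by its $y$-arc. The weights held then equal the flows, so (3.1) gives the slacks.

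The arcs $y_1,\dots,y_{j-1}$ are empty. The set
$$Z=\{x_1,\dots,x_{i-1}\}\cup\{y_{j+1},\dots,y_k\}$$
is saturated. These two facts exclude every earlier pair. Every set containing $x_i$ but not $y_j$ has slack at least $1$, and $Z\cup\{x_i\}$ has slack exactly $1$. All other constraints on the path allow at least one unit. This proves the claim.

After these $k^2$ augmentations, the inductive hypothesis holds for $r+1$. Summing over $r=1,\dots,k$ completes the proof. □

## 11. Concluding Remarks

Lexicographic selection for polymatroid intersection is due to Schönsleben [7], and the network model and the bound studied here are due to Lawler and Martel [6]. Tardos, Tovey and Trick [8] accelerated these algorithms by a layered search. Theorem 9.1 shows that no labeling rule can run in $o(m^4)$ steps if it updates the flow arc by arc along each path.

The closest lower bounds we know are those of Zadeh [9,10] and Galil [5] for classical networks. The second example of [10] is directed against tie-breaking variants of the Edmonds–Karp algorithms. By [2], classical examples cannot force more than $O(m^2)$ shortest augmentations. Section 10 borrows Zadeh's idea of sending flow back and forth across a complete bipartite graph, and stores that graph in the capacity function of a single node. The rounds of our adversary resemble the nested functions of Chakrabarty, Graur, Jiang and Sidford [1], in which settling a few elements exposes a fresh problem on the rest. Their bounds concern function evaluations.

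Theorem 9.1 does not cover algorithms that choose their moves from function values or numerical exchange capacities, nor preflow methods such as [3,4]. The proof uses determinism in Lemma 4.2, and the absence of shortcuts to ensure that one augmentation eliminates only one pair. It does not decide whether a cubic bound holds for randomized rules or for paths with shortcuts.

## References

[1] D. Chakrabarty, A. Graur, H. Jiang and A. Sidford, "Improved Lower Bounds for Submodular Function Minimization," *Proc. 63rd IEEE Symp. Foundations of Computer Science*, 2022.

[2] J. Edmonds and R. M. Karp, "Theoretical Improvements in Algorithmic Efficiency for Network Flow Problems," *J. ACM*, 19 (1972) 248–264.

[3] A. Frank and Z. Miklós, "Simple Push-Relabel Algorithms for Matroids and Submodular Flows," *Japan J. Indust. Appl. Math.*, 29 (2012) 419–439.

[4] S. Fujishige and X. Zhang, "New Algorithms for the Intersection Problem of Submodular Systems," *Japan J. Indust. Appl. Math.*, 9 (1992) 369–382.

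[5] Z. Galil, "On the Theoretical Efficiency of Various Network Flow Algorithms," *Theoret. Comput. Sci.*, 14 (1981) 103–111.

[6] E. L. Lawler and C. U. Martel, "Computing Maximal 'Polymatroidal' Network Flows," Memorandum UCB/ERL M80/52, Berkeley, 1980; *Math. Oper. Res.*, 7 (1982) 334–347. Statement numbers refer to the memorandum.

[7] P. Schönsleben, "Ganzzahlige Polymatroid-Intersektions-Algorithmen," thesis, ETH Zürich, 1980.

[8] É. Tardos, C. A. Tovey and M. A. Trick, "Layered Augmenting Path Algorithms," *Math. Oper. Res.*, 11 (1986) 362–370.

[9] N. Zadeh, "Theoretical Efficiency of the Edmonds–Karp Algorithm for Computing Maximal Flows," *J. ACM*, 19 (1972) 184–192.

[10] N. Zadeh, "More Pathological Examples for Network Flow Problems," *Math. Programming*, 5 (1973) 217–224.
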